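# On uniformly convex functions and uniform smoothness on thin sets

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $f$ be a proper, lower semicontinuous and convex function on a Banach space $E$. In 1983, Zălinescu [15] related the uniform convexity of $f$ to the uniform smoothness of its conjugate $f^*$ for reflexive $E$. Shioji [14, Theorem 1] proved, for every Banach space, that $f$ is uniformly convex exactly when $f^*$ is uniformly Fréchet differentiable on the range $R(\partial f)$ of the subdifferential. Azé and Penot [2] obtained the form that is now standard, which includes a duality formula for the moduli; see also [5, 16]. The existence of uniformly convex functions was later tied to superreflexivity and super weak compactness [4, 10, 13]. In these duality theorems, the smoothness of $f^*$ must be known on a set which turns out to be all of $E^*$. In another line of work, Bonic and Frampton [3] and Deville and Matheron [9] showed that on certain Banach spaces the values of a smooth function on a bounded open set are controlled by its boundary values. There, smoothness inside the set is a hypothesis.

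In this paper, we show that the smoothness of $f^*$ often needs to be verified only on a thin set. Suppose that $E$ is not superreflexive. If $f^*$ is uniformly Fréchet differentiable at the boundary points of a bounded open subset of $E^*$, then it is so inside, with no larger modulus. Moreover, $f$ is uniformly convex as soon as $f^*$ is uniformly Fréchet differentiable on a union of spheres about the origin of a weak\* dense closed subspace, with radii tending to infinity. The radii may be arbitrarily sparse, and the modulus of smoothness of $f^*$ is computed exactly on these spheres. These facts are proved in Section 4, whose main result, Theorem 1, holds in every Banach space and contains Shioji's criterion.

In Section 5 we show that the restriction on $E$ is sharp: if $E$ is superreflexive, only norm dense sets can serve for all $f$. We also determine, in every Banach space, which convex sets and which complements of convex sets can serve. In Section 6 we prescribe a convex doubling bound $\sigma(\tau)=o(\tau)$ for the modulus. Then spheres of $E^*$ suffice if and only if $E^*$ has no equivalent norm with modulus of smoothness $O(\sigma)$. This reaches superreflexive spaces as well, and applies for example to strongly convex functions on $L^r[0,1]$ with $2<r<\infty$.

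## 2 Ramsey's theorem and superreflexivity

All spaces are real. We write $B_X(r)$ and $S_X(r)$ for the closed ball and the sphere of radius $r$ about the origin of a Banach space $X$.

We use the finite Ramsey theorem: given positive integers $m,k,d$, there is $N$ such that for every colouring of the $m$-element subsets of $\{1,\dots,N\}$ with $d$ colours, some set of $m+k$ elements has all its $m$-element subsets of one colour.

An *$(n,k)$-system* is a family $P_1<Q_1<\dots<P_k<Q_k$ of $n$-element subsets of $\{1,\dots,N\}$, where $P<Q$ means $\max P<\min Q$. For given $z_1,\dots,z_N\in X$, the *differences* of the system are
$$v_l=\sum_{i\in Q_l}z_i-\sum_{i\in P_l}z_i,\qquad l=1,\dots,k.$$

A nonempty bounded closed convex set $K\subset X$ is *super weakly compact* if its ultrapowers are relatively weakly compact. The space $X$ is superreflexive if and only if $B_X(1)$ is super weakly compact, and if and only if $X^*$ is superreflexive. We need two known facts.

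**(A)** ([13]; [12, Proposition 2.1].) If $K$ is super weakly compact, there is a bounded function $\varphi:K\to\mathbb R$ such that for every $\varepsilon>0$,
$$\inf\Big\{\frac{\varphi(u)+\varphi(v)}2-\varphi\Big(\frac{u+v}2\Big):u,v\in K,\ \|u-v\|\ge\varepsilon\Big\}>0.$$

**(B)** (James [11] for balls; [12, Theorem 3.8].) If $K$ is not super weakly compact, there is $\theta>0$ such that for every $N$ there are $x_1,\dots,x_N\in K$ and $x_1^*,\dots,x_N^*\in B_{X^*}(1)$ with $\langle x_i^*,x_j\rangle=\theta$ for $i\le j$ and $\langle x_i^*,x_j\rangle=0$ for $i>j$.

## 3 Preliminaries

Throughout, $E$ and $X$ are nonzero Banach spaces, and we regard $E$ as a subspace of $E^{**}$. Topological terms refer to the norm unless stated otherwise, and $\operatorname{bd}U$ is the boundary of $U$. We write $\Gamma(X)$ for the set of proper, lower semicontinuous and convex functions $X\to(-\infty,\infty]$. Such a function is continuous on the interior of its domain.

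For $f\in\Gamma(E)$, put $f^*(x^*)=\sup_x(\langle x^*,x\rangle-f(x))$ and
$$\delta_f(\varepsilon)=\inf\Big\{\frac{f(u)+f(v)}2-f\Big(\frac{u+v}2\Big):u,v\in\operatorname{dom}f,\ \|u-v\|\ge\varepsilon\Big\}.$$
We call $f$ uniformly convex if $\delta_f(\varepsilon)>0$ for all $\varepsilon>0$. The conjugates $f^*$ are precisely the proper, weak\* lower semicontinuous convex functions on $E^*$. By [6], $\operatorname{dom}f^*\subset\overline{R(\partial f)}$.

For $g\in\Gamma(X)$ and a nonempty set $Y\subset\operatorname{dom}g$, the modulus of smoothness of $g$ on $Y$ is
$$\rho_Y(\tau)=\sup\Big\{\frac{g(y+h)+g(y-h)}2-g(y):y\in Y,\ h\in B_X(\tau)\Big\}.$$
Any hypothesis on $\rho_Y$ includes $\emptyset\ne Y\subset\operatorname{dom}g$. When $f\in\Gamma(E)$ is given and $Y\subset E^*$, $\rho_Y$ refers to $g=f^*$. The function $\rho_Y$ is convex, vanishes at $0$, and does not change when a continuous affine function is added to $g$.

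As in [14], $g$ is *uniformly Fréchet differentiable on $Y$* if $Y+B_X(a)\subset\operatorname{dom}g$ for some $a>0$ and
$$g(y+h)=g(y)+\langle g'(y),h\rangle+o(\|h\|)$$
uniformly for $y\in Y$. The increments $h$ range over $X$, but differentiability is required only at the points of $Y$. By the subgradient inequality, this property is equivalent to $\rho_Y(\tau)=o(\tau)$, and it implies
$$0\le g(y+h)-g(y)-\langle g'(y),h\rangle\le2\rho_Y(\|h\|),\qquad y\in Y,\ h\in X.\tag{3.1}$$
Since $\operatorname{dom}g$ is convex, it also implies
$$\overline{\operatorname{co}}\,Y+B_X(a/2)\subset\operatorname{dom}g.\tag{3.2}$$
In particular $g$ is then continuous at each point of $\overline{\operatorname{co}}\,Y$, and $\rho_{\overline Y}=\rho_Y$.

The known duality theorem reads as follows; see [2], [5, Section 5.4] and [16, Section 3.5].

**PROPOSITION 1 (Zălinescu, Shioji, Azé and Penot).** *A function $f\in\Gamma(E)$ is uniformly convex if and only if $f^*$ is uniformly Fréchet differentiable on $E^*$. In this case $R(\partial f)=E^*$ and $\rho_{E^*}(\tau)=\sup_{\varepsilon\ge0}\big(\tau\varepsilon/2-\delta_f(\varepsilon)\big)$.*

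## 4 Uniformly convex functions and smoothness on thin sets

We first reduce the problem to a minimum principle. For $f\in\Gamma(E)$ and a nonempty set $Y\subset\operatorname{dom}f^*$, let
$$M(Y)=\Big\{x^*\in E^*:\ \inf_Y\,(f^*-x)\le(f^*-x)(x^*)\ \text{ for all }x\in E\Big\}.$$

**PROPOSITION 2.** *If $x^*\in M(Y)\cap\operatorname{dom}f^*$, then $\rho_{\{x^*\}}\le\rho_Y$. If $f^*$ is uniformly Fréchet differentiable on $Y$ and $M(Y)=E^*$, then $f$ is uniformly convex and*
$$\rho_Y(\tau)=\rho_{E^*}(\tau)=\sup_{\varepsilon\ge0}\Big(\frac{\tau\varepsilon}2-\delta_f(\varepsilon)\Big),\qquad f(x)=\sup_{y^*\in Y}\big(\langle y^*,x\rangle-f^*(y^*)\big).\tag{4.1}$$

PROOF. Let $h\in E^*$ and $u,v\in\operatorname{dom}f$. Put $x=(u+v)/2$ and $b=(\langle h,u-v\rangle-f(u)-f(v))/2$. For $y^*\in Y$,
$$\langle y^*,x\rangle+b\le\frac{f^*(y^*+h)+f^*(y^*-h)}2\le f^*(y^*)+\rho_Y(\|h\|).$$
Since $x^*\in M(Y)$, we get $\langle x^*,x\rangle+b\le f^*(x^*)+\rho_Y(\|h\|)$. The supremum of the left side over $u$ and $v$ is $(f^*(x^*+h)+f^*(x^*-h))/2$. This proves the first assertion.

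Under the further hypotheses, choose $a>0$ with $\rho_Y(a)<\infty$. The first assertion gives $\operatorname{dom}f^*+B_{E^*}(a)\subset\operatorname{dom}f^*$. Hence $\operatorname{dom}f^*=E^*$ and $\rho_{E^*}=\rho_Y$, and Proposition 1 applies. Finally, $-f(x)=\inf_{E^*}(f^*-x)=\inf_Y(f^*-x)$. □

The next proof adapts the classical argument that a Fréchet derivative of $f^*$ belongs to $E$; compare [1].

**PROPOSITION 3.** *If $f^*$ is uniformly Fréchet differentiable on a weak\* dense convex set $C\subset E^*$, then $M(C)=E^*$.*

PROOF. Fix $x\in E$ and put $g=f^*-x$ and $m=\inf_Cg$. We must show $g\ge m$, so we may assume that $m$ is finite. Since $g$ is continuous at the points of $C$, the Hahn–Banach sandwich theorem gives a continuous affine function $\alpha\le g$ with $\alpha\ge m$ on $C$. Let $\zeta\in E^{**}$ be its linear part.

Given $\eta>0$, choose $y^*\in C$ with $g(y^*)<m+\eta$. Then choose an affine function $\beta\le g$ with linear part $u\in E$ and $\beta(y^*)>g(y^*)-\eta$. For $\|h\|\le\tau$ we have
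$$\alpha(y^*+h)+\beta(y^*-h)\le2g(y^*)+2\rho_C(\tau),$$
and therefore $\tau\|\zeta-u\|\le2\eta+2\rho_C(\tau)$. Thus $\operatorname{dist}(\zeta,E)\le2\rho_C(\tau)/\tau$ for all $\tau>0$, so $\zeta\in E$. Hence $\alpha$ is weak\* continuous, and $g\ge\alpha\ge m$ on $E^*$. □

The following lemma is the main step. Applying Ramsey's theorem to sequences as in (B) is an idea of Brunel and Sucheston [7]. Here we use it to stabilize both the position of $Y$ and the values of $g$ on $Y$. These values need not be bounded, which is why we colour by $\log g$ modulo $1$.

**LEMMA 1.** *Let $g\in\Gamma(X)$, $x\in X$, $p\ge1$, $L>0$ and $k\in\mathbb N$. Let $Y\subset\operatorname{dom}g$ be bounded, with $\liminf_{\tau\downarrow0}\rho_Y(\tau)/\tau^p=0$. Suppose that for every $N$ there are $z_1,\dots,z_N\in B_X(1)$ with the following property: for every $n$ and every $(n,k)$-system, there are scalars $|t_l|\le Ln^{-1/p}$ such that $x+\sum_{l=1}^kt_lv_l\in Y$. Then $\inf_Yg\le g(x)$.*

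PROOF. Write $\rho=\rho_Y$. Since $\rho(\tau)/\tau$ is nondecreasing, $\rho(\tau)=o(\tau)$, so (3.1) holds. We may assume that $x=0$ and $g(0)<\infty$. As $g$ has a continuous affine minorant, we may add a constant so that $g\ge1$ on $Y+B_X(1)$. Fix $a\in(0,1]$ with $2\rho(a)\le1$. For $y\in Y$ and $\|h\|\le a$, (3.1) gives $1\le g(y)+\langle g'(y),h\rangle+1$. Hence
$$\|g'(y)\|\le g(y)/a,\qquad y\in Y.\tag{4.2}$$

Put $s_n=3Ln^{-1/p}$. If $s_{n+1}\le\tau<s_n$, then $(n+1)\rho(s_{n+1})\le2(3L)^p\rho(\tau)/\tau^p$. So $\liminf_n n\rho(s_n)=0$. Given $\varepsilon\in(0,1)$, we can therefore fix $n$ such that $s=s_n$ and $m=2kn$ satisfy
$$2m\rho(s)\le\varepsilon,\qquad s/a+2\rho(s)\le1/4.$$
Next fix $\eta\in(0,1/2)$ with $\eta m\le s/3$ and $\eta(m+m^2/a)\le\varepsilon$.

Let $N$ be large and take $z_1,\dots,z_N$ as in the hypothesis. Each $m$-element set $I\subset\{1,\dots,N\}$ is the union of a unique $(n,k)$-system. Denote its differences by $v_l(I)$, and choose
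$$y(I)=\sum_lt_l(I)v_l(I)\in Y,\qquad|t_l(I)|\le Ln^{-1/p}.$$
Partition $[-L,L]^k\times[0,1)$ into finitely many boxes with sides at most $\eta$. Colour $I$ by the box containing the point whose coordinates are $t_1(I),\dots,t_k(I)$ and the fractional part of $\log g(y(I))$. The number of colours does not depend on $N$. So for $N$ large there is a set of $m+k$ elements whose $m$-element subsets all have one colour. List it as
$$P_1<\{j_1\}<Q_1<\dots<P_k<\{j_k\}<Q_k,\qquad|P_l|=|Q_l|=n.$$

Put $I=\bigcup_l(P_l\cup Q_l)$, $y=y(I)$ and $t_l=t_l(I)$. Let $e_i=-1$ for $i\in P_l$ and $e_i=1$ for $i\in Q_l$. For $i\in P_l\cup Q_l$, let $I_i$ be obtained from $I$ by replacing $i$ with $j_l$. This adds $e_i(z_{j_l}-z_i)$ to $v_l$ and leaves the other differences unchanged. Since $I$ and $I_i$ have the same colour,
$$h_i:=y(I_i)-y=t_le_i(z_{j_l}-z_i)+r_i,\qquad\|r_i\|\le\eta m.$$
When we sum over $i\in I$, the vectors $z_{j_l}$ cancel. Thus
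$$\|h_i\|\le s,\qquad\Big\|y+\sum_{i\in I}h_i\Big\|\le\eta m^2.\tag{4.3}$$

By (3.1), (4.2) and $g(y)\ge1$, we have $|g(y+h_i)-g(y)|\le g(y)/4$. So $\log g(y+h_i)-\log g(y)$ has absolute value less than $1/2$. By the colouring it is within $\eta$ of an integer, which must be $0$. Hence $g(y+h_i)\ge(1-\eta)g(y)$, and (3.1) yields
$$-\langle g'(y),h_i\rangle\le\eta g(y)+2\rho(s).$$
Summing over $i\in I$ and using (4.2) and (4.3), we obtain
$$\langle g'(y),y\rangle\le\eta mg(y)+2m\rho(s)+\eta m^2g(y)/a\le\varepsilon g(y)+\varepsilon.$$
Therefore $g(0)\ge g(y)-\langle g'(y),y\rangle\ge(1-\varepsilon)\inf_Yg-\varepsilon$. Let $\varepsilon\downarrow0$. □

Let $Y\subset E^*$. We say that $Y$ *surrounds* a point $x^*$ if there are a closed non-superreflexive subspace $Z\subset E^*$, an integer $k\ge1$ and a number $r>0$ such that
$$\big(x^*+B_V(r)\big)\cap\overline Y\ne\emptyset\quad\text{for every $k$-dimensional subspace }V\subset Z.$$
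Let $H(Y)$ be the closure of the set of points which belong to $Y$ or are surrounded by $Y$. If $E$ is superreflexive, then $H(Y)=\overline Y$.

**PROPOSITION 4.** *If $f^*$ is uniformly Fréchet differentiable on $Y$, then $H(Y)\subset M(Y)\cap\overline{\operatorname{co}}\,Y$ and $\rho_{H(Y)}=\rho_Y$.*

PROOF. By (3.2), we may assume that $Y$ is closed, and $M(Y)\cap\overline{\operatorname{co}}\,Y$ is a closed subset of $\operatorname{dom}f^*$ containing $Y$. Let $Y$ surround $x^*$, with data $Z,k,r$.

Given $\zeta\in E^{**}$, we can choose $V\subset Z\cap\ker\zeta$, so $\zeta$ takes the value $\zeta(x^*)$ on $Y$. By separation, $x^*\in\overline{\operatorname{co}}\,Y$.

Apply (B) to $B_Z(1)$. For each $N$ we get $z_j\in B_Z(1)$ and $\zeta_i\in B_{Z^*}(1)$ with $\zeta_i(z_j)=\theta$ for $i\le j$ and $\zeta_i(z_j)=0$ for $i>j$. For an $(n,k)$-system, $\zeta_{\min Q_l}$ equals $\theta n$ at $v_l$ and vanishes at the other differences. Hence
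$$\Big\|\sum_lt_lv_l\Big\|\ge\theta n\max_l|t_l|.$$
So the differences span a $k$-dimensional subspace of $Z$, and the bounded set $Y\cap(x^*+B_{E^*}(r))$ contains a point $x^*+\sum_lt_lv_l$ with $|t_l|\le r/(\theta n)$. Lemma 1, applied to this set with $p=1$ and $g=f^*-x$ for each $x\in E$, gives $x^*\in M(Y)$.

This proves the inclusion. The equality of the moduli follows from Proposition 2. □

We can now prove our main result. The implications (i) ⇒ (ii) ⇒ (iii) are the standard ones from [14, 15].

**THEOREM 1.** *Let $E$ be a Banach space, $f\in\Gamma(E)$ and $Y\subset E^*$. Suppose that there is a weak\* dense convex set $C\subset E^*$ with*
$$\emptyset\ne C\cap\operatorname{dom}f^*\subset H(Y).$$
*Then the following are equivalent:*

(i) *$f$ is uniformly convex;*

(ii) *$Y\subset R(\partial f)$, and for every $\varepsilon>0$ there is $\delta>0$ such that*
$$f(u)\ge f(x)+\langle x^*,u-x\rangle+\delta\quad\text{whenever }x^*\in Y\cap\partial f(x)\text{ and }\|u-x\|\ge\varepsilon;$$

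(iii) *$f^*$ is uniformly Fréchet differentiable on $Y$.*

*When these conditions hold, so do the identities (4.1).*

PROOF. (i) ⇒ (ii). Proposition 1 gives $R(\partial f)=E^*$. The subgradient inequality at the midpoint of $x$ and $u$ shows that any finite positive $\delta\le2\delta_f(\varepsilon)$ will do.

(ii) ⇒ (iii). Let $x^*\in Y\cap\partial f(x)$ and put $d(u)=f(u)-f(x)-\langle x^*,u-x\rangle\ge0$. By convexity, $d(u)\ge\delta\|u-x\|/\varepsilon$ when $\|u-x\|\ge\varepsilon$. So for $\|h\|\le\delta/\varepsilon$,
$$0\le f^*(x^*+h)-f^*(x^*)-\langle h,x\rangle=\sup_u\big(\langle h,u-x\rangle-d(u)\big)\le\varepsilon\|h\|.$$

(iii) ⇒ (i). By Proposition 4 and (3.2), $H(Y)+B_{E^*}(a/2)\subset\operatorname{dom}f^*$ for some $a>0$. Thus $C\cap\operatorname{dom}f^*$ contains every point of $C$ within distance $a/2$ of one of its points. Since $C$ is convex, it follows that $C\subset\operatorname{dom}f^*$, and so $C\subset H(Y)$.

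By Proposition 4 again, $C\subset M(Y)$ and $f^*$ is uniformly Fréchet differentiable on $C$. Proposition 3 now gives
$$\inf_Y\,(f^*-x)\le\inf_C\,(f^*-x)=\inf_{E^*}\,(f^*-x),\qquad x\in E.$$
Hence $M(Y)=E^*$, and Proposition 2 yields (i) and (4.1). □

REMARK. Take $C=E^*$ and $Y=R(\partial f)$. The hypothesis holds by [6], and we recover the equivalence of (i), (ii) and (v) in [14, Theorem 1]. The next theorem gives much smaller sets.

**THEOREM 2.** *Let $E$ be a Banach space which is not superreflexive, let $f\in\Gamma(E)$, and let $Z$ be a weak\* dense closed subspace of $E^*$. In (a) and (b), open sets and boundaries are taken in $Z$.*

(a) *If $U\subset Z$ is nonempty, bounded and open, and $f^*$ is uniformly Fréchet differentiable on $\operatorname{bd}U$, then it is so on $\overline U$, and $\rho_{\overline U}=\rho_{\operatorname{bd}U}$.*

(b) *If $(U_j)$ is a covering of $Z$ by bounded open sets, the conclusions of Theorem 1 hold for $Y=\bigcup_j\operatorname{bd}U_j$. In particular they hold for $Y=\bigcup_jS_Z(r_j)$ whenever $0<r_j\to\infty$.*

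(c) *If $r>0$ and $Y=\{x^*\in R(\partial f):\|x^*\|>r\}$ is nonempty, the conclusions of Theorem 1 hold for $Y$.*

PROOF. If $Z$ were superreflexive, its unit ball would be weak\* compact. The Krein–Šmulian theorem would then give $Z=E^*$, and $E$ would be superreflexive. So $Z$ is not superreflexive.

Every line of $Z$ through a point of $U$ meets $\operatorname{bd}U$ within distance $\operatorname{diam}U$ of that point. Hence $\overline U\subset H(\operatorname{bd}U)$. Now (a) follows from Proposition 4, and (b) from Theorem 1 with $C=Z$.

For (c), note that (i) ⇒ (ii) ⇒ (iii) holds for every nonempty $Y$. Assume (iii) and put $W=\{x^*:\|x^*\|>r\}$. By [6], $W\cap\operatorname{dom}f^*\subset\overline Y$. By (3.2), $W\cap\operatorname{dom}f^*$ is then both open and closed in the connected set $W$, and it is nonempty. Therefore $W\subset\overline Y$ and $H(Y)=E^*$, so Theorem 1 applies. □

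REMARK. For $E=\ell^1$, it suffices to examine $f^*$ at the points of an unbounded sequence of spheres of $c_0\subset\ell^\infty$. Taking $k>1$ allows surrounding sets thinner than spheres. If $\Phi:S_Z(r)\to\mathbb R^{k-1}$ is continuous and odd, then $\Phi^{-1}(0)$ surrounds the origin, by the Borsuk–Ulam theorem.

## 5 Characterization of test sets

Call a nonempty set $Y\subset E^*$ a *test set* if every $f\in\Gamma(E)$ whose conjugate is uniformly Fréchet differentiable on $Y$ is uniformly convex. In this section we compare this property with a density condition.

**(D)** For every $x^*\in E^*$ and every super weakly compact convex set $K\subset E$, there is $y^*\in Y$ with $\sup_{x\in K}\langle y^*-x^*,x\rangle<1$.

**THEOREM 3.** *Let $E$ be a Banach space and let $Y\subset E^*$ be nonempty. If $Y$ is a test set, it satisfies (D). Moreover:*

(a) *if $Y$ is convex, it is a test set if and only if it is weak\* dense;*

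(b) *if $E^*\setminus Y$ is convex, $Y$ is a test set if and only if it satisfies (D);*

(c) *the test sets are exactly the norm dense sets if and only if $E$ is superreflexive.*

PROOF. Suppose that (D) fails for $x^*$ and $K$. Take $\varphi$ as in (A), normalized so that $0\le\varphi\le1/4$, and put
$$g_0(y^*)=\sup_{x\in K}\big(\langle y^*-x^*,x\rangle-\varphi(x)\big).$$
This function is convex, Lipschitz and weak\* lower semicontinuous. Its modulus of smoothness on $E^*$ at $\tau$ is at most
$$\sup_{u,v\in K}\Big(\frac\tau2\|u-v\|-\frac{\varphi(u)+\varphi(v)}2+\varphi\Big(\frac{u+v}2\Big)\Big),$$
which is $o(\tau)$ by (A) and the boundedness of $K$. Also $g_0(x^*)\le0$, and $g_0\ge3/4$ on $Y$.

Write $\max\{g_0,1/2\}=f^*$ with $f\in\Gamma(E)$. Then $f^*=g_0$ on a uniform neighbourhood of $Y$, so $f^*$ is uniformly Fréchet differentiable on $Y$. There is a point at which $g_0=1/2$. The derivative of $g_0$ there is nonzero, and both it and $0$ are subgradients of $f^*$. By Proposition 1, $f$ is not uniformly convex. So $Y$ is not a test set.

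(a) For convex $Y$, condition (D) with one-point sets $K$ gives weak\* density by separation. The converse is Theorem 1 with $C=Y$.

(b) Let $W=E^*\setminus Y$ be convex and assume (D). If $W$ has empty interior, then $H(Y)=E^*$ and Theorem 1 applies. Otherwise we may translate $Y$ so that $0\in\operatorname{int}W$. The set
$$K=\{\zeta\in E^{**}:\zeta\le1\text{ on }W\}$$
is then bounded, closed and convex. If it contains some $\zeta\notin E$, then $Y$ contains the weak\* dense convex set $\{\zeta>1\}$, and (a) applies.

So let $K\subset E$. By separation, $\sup_{x\in K}\langle y^*,x\rangle\ge1$ for all $y^*\in Y$. By (D), $K$ is not super weakly compact. Take $\theta$, $x_j\in K$ and $z_i=x_i^*\in B_{E^*}(1)$ from (B). Given $x^*\in E^*$, put
$$L=\frac{2+\|x^*\|\sup_{x\in K}\|x\|}{\theta}.$$
For an $(n,1)$-system and $j=\max P_1$, we have $\langle v_1,x_j\rangle=-\theta n$. So $y^*=x^*-(L/n)v_1$ satisfies $\langle y^*,x_j\rangle\ge2$, and hence lies in $Y\cap(x^*+B_{E^*}(2L))$. If $f^*$ is uniformly Fréchet differentiable on $Y$, Lemma 1 gives $x^*\in M(Y)$. Thus $M(Y)=E^*$, and $f$ is uniformly convex by Proposition 2.

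(c) Norm dense sets are always test sets, by Theorem 1. If $E$ is superreflexive, (D) applied to balls gives norm density. If it is not, Theorem 2(b) provides a nowhere dense test set. □

REMARK. Condition (D) is not sufficient for arbitrary $Y$. Let $E=\ell^1$, and let $Y$ consist of the elements of $\ell^\infty$ with one coordinate whose absolute value exceeds that of every other coordinate by at least $1$. Then $x^*+(2\|x^*\|+1)e_j\in Y$ for each unit vector $e_j$. Since weakly compact subsets of $\ell^1$ are compact, (D) holds. The norm of $\ell^\infty$ is affine on the ball of radius $1/2$ about each point of $Y$. But it is the conjugate of the indicator function of $B_E(1)$, which is not uniformly convex.

## 6 On prescribed moduli of smoothness

Thin sets can also be used in a superreflexive space, provided that the modulus on them is better than that of any equivalent norm. Fix a convex function $\sigma:[0,\infty)\to[0,\infty)$, positive on $(0,\infty)$, such that
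$$\sigma(\tau)=o(\tau)\quad(\tau\downarrow0),\qquad\sigma(2\tau)\le4\sigma(\tau)\quad(\tau\ge0).$$
Examples are $\sigma(\tau)=c\tau^p$ with $1<p\le2$. The modulus of smoothness of a norm $N$ is
$$\tau\mapsto\sup\Big\{\frac{N(x+h)+N(x-h)}2-1:N(x)=1,\ N(h)\le\tau\Big\}.$$
We call $X$ *$\sigma$-smoothable* if it has an equivalent norm whose modulus of smoothness is at most a constant multiple of $\sigma$. Such a space is reflexive.

Smooth norms are classically built from smooth functions by convexification; see [8, Chapter V]. We use that idea in the next lemma, where smoothness is available only on a hypersurface.

**LEMMA 2.** *Let $U\subset X$ be bounded, open and convex, and let $g\in\Gamma(X)$ satisfy $\rho_{\operatorname{bd}U}\le\sigma$. If $g(x_0)<\inf_{\operatorname{bd}U}g$ for some $x_0\in U$, then $X$ is $\sigma$-smoothable.*

PROOF. We may assume that $x_0=0$ and $g(0)=0$. Let $\mu$ be the Minkowski functional of $U$, and choose $L\ge1$ with $\|x\|/L\le\mu(x)\le L\|x\|$. By (3.1) at one boundary point, $g$ is bounded above on bounded sets. So the positively homogeneous function
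$$G(x)=\mu(x)\,g\big(x/\mu(x)\big),\qquad G(0)=0,$$
satisfies $\alpha\|x\|\le G(x)\le\beta\|x\|$ for some $\alpha,\beta>0$. We claim that for some $c>0$,
$$G(y+h)+G(y-h)\le2G(y)+c\,\sigma(\|h\|),\qquad y\in\operatorname{bd}U,\ h\in X.\tag{6.1}$$

For $\|h\|\ge1/(2L)$ this follows from $G\le\beta\|\cdot\|$, because $\sigma(\tau)/\tau$ is positive and nondecreasing. For $\|h\|\le1/(2L)$, put $\lambda_\pm=\mu(y\pm h)$. Then $|\lambda_\pm-1|\le L\|h\|\le1/2$, and
$$\frac{y\pm h}{\lambda_\pm}-y=\frac{(1-\lambda_\pm)y\pm h}{\lambda_\pm}$$
has norm at most $4L^2\|h\|$. Apply (3.1) to these two increments, multiply by $\lambda_\pm$ and add. We get
$$G(y+h)+G(y-h)\le2g(y)+(\lambda_++\lambda_--2)\big(g(y)-\langle g'(y),y\rangle\big)+6\sigma(4L^2\|h\|).$$
Here $\lambda_++\lambda_-\ge2$ by the convexity of $\mu$, while $g(y)-\langle g'(y),y\rangle\le g(0)=0$. So the middle term is nonpositive, and the doubling property of $\sigma$ gives (6.1).

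Let $N_0(x)$ be the infimum of $\sum_iG(x_i)$ over finite decompositions $x=\sum_ix_i$. It is sublinear, and $\alpha\|x\|\le N_0(x)\le\beta\|x\|$. For $x\ne0$, write a decomposition as $x=\sum_i\lambda_iy_i$ with $\lambda_i>0$ and $y_i\in\operatorname{bd}U$. Then $\Lambda=\sum_i\lambda_i\ge\|x\|/L$, and
$$x\pm h=\sum_i\lambda_i(y_i\pm h/\Lambda).$$
Since $\Lambda\sigma(\|h\|/\Lambda)$ is nonincreasing in $\Lambda$, (6.1) yields
$$N_0(x+h)+N_0(x-h)\le2N_0(x)+\frac{c\|x\|}L\,\sigma\Big(\frac{L\|h\|}{\|x\|}\Big).$$
By the doubling property, the equivalent norm $N(x)=N_0(x)+N_0(-x)$ has the required modulus. □

**THEOREM 4.** *For a Banach space $E$ and $\sigma$ as above, the following are equivalent:*

(i) *$E^*$ is not $\sigma$-smoothable;*

(ii) *for every $f\in\Gamma(E)$ and every nonempty bounded open convex set $U\subset E^*$, $\rho_{\operatorname{bd}U}\le\sigma$ implies $\rho_{\overline U}=\rho_{\operatorname{bd}U}$;*

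(iii) *if $(U_j)$ is a covering of $E^*$ by bounded open convex sets and $Y=\bigcup_j\operatorname{bd}U_j$, then every $f\in\Gamma(E)$ with $\rho_Y\le\sigma$ is uniformly convex and satisfies (4.1);*

(iv) *there is a nonempty set $Y\subset E^*$, not norm dense, such that every $f\in\Gamma(E)$ with $\rho_Y\le\sigma$ is uniformly convex.*

PROOF. (i) ⇒ (ii), (iii). If $\rho_{\operatorname{bd}U}\le\sigma$, then $f^*$ is finite everywhere. Lemma 2, applied to $f^*-x$ for each $x\in E$, gives $\overline U\subset M(\operatorname{bd}U)$. Both assertions now follow from Proposition 2.

Each of (ii) and (iii) implies (iv) with $Y=\bigcup_{j\ge1}S_{E^*}(j)$; for (ii), use Proposition 1.

(iv) ⇒ (i). Suppose that $E^*$ has an equivalent norm $N\le\beta\|\cdot\|$ with modulus at most $c\sigma$. Choose $x^*\notin\overline Y$, and put $g=N(\cdot-x^*)$ and $b=\inf_Yg>0$. By homogeneity, the modulus of $g$ on $Y$ at $\tau$ is at most
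$$\sup_{r\ge b}cr\,\sigma(\beta\tau/r)=cb\,\sigma(\beta\tau/b)\le c'\sigma(\tau)$$
for some $c'>0$. Since $E$ is reflexive, $g/c'=f^*$ for some $f\in\Gamma(E)$. This $f$ satisfies $\rho_Y\le\sigma$. But it is not uniformly convex, because $f^*$ is not differentiable at $x^*$. □

For moduli of power type we obtain a criterion with no loss in the constant. It applies, for instance, to $L^r[0,1]$ with $r>q$.

**THEOREM 5.** *Let $2\le q<\infty$, $1/p+1/q=1$ and $c>0$. Suppose that $E$ has no equivalent norm with modulus of convexity of power type $q$. Let $Y=\bigcup_jS_{E^*}(r_j)$, where $0<r_j\to\infty$. Then for $f\in\Gamma(E)$,*
$$\delta_f(\varepsilon)\ge\frac1q\Big(\frac{c\varepsilon}2\Big)^q\ \text{ for all }\varepsilon\ge0\quad\Longleftrightarrow\quad\rho_Y(\tau)\le\frac1p\Big(\frac\tau c\Big)^p\ \text{ for all }\tau\ge0.$$

PROOF. The forward implication follows from Proposition 1 and Young's inequality. For the converse, put $\sigma(\tau)=(\tau/c)^p/p$. A norm has modulus of convexity of power type $q$ if and only if its dual norm has modulus of smoothness of power type $p$ [8, Chapter IV]. So $E^*$ is not $\sigma$-smoothable. Theorem 4 and (4.1) give
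$$\delta_f(\varepsilon)\ge\sup_{\tau\ge0}\Big(\frac{\tau\varepsilon}2-\sigma(\tau)\Big)=\frac1q\Big(\frac{c\varepsilon}2\Big)^q.\qquad\square$$

REMARK. If $E$ is not superreflexive, Theorem 2 shows that the open sets in Theorem 4 need not be convex. The same is true for $E=\ell^q$ and $E=L^q[0,1]$ with $2\le q<\infty$. Indeed, the norm of $E^*$ then has modulus of smoothness of power type $p=q/(q-1)$, so (i) forces $\liminf_{\tau\downarrow0}\sigma(\tau)/\tau^p=0$. Lemma 1, with $k=1$ and disjointly supported unit vectors $z_i$, then replaces Lemma 2. We do not know whether convexity can be omitted in every superreflexive space.

## References

[1] E. Asplund and R. T. Rockafellar, *Gradients of convex functions,* Trans. Amer. Math. Soc. 139 (1969), 443–467.

[2] D. Azé and J.-P. Penot, *Uniformly convex and uniformly smooth convex functions,* Ann. Fac. Sci. Toulouse Math. (6) 4 (1995), 705–730.

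[3] R. Bonic and J. Frampton, *Differentiable functions on certain Banach spaces,* Bull. Amer. Math. Soc. 71 (1965), 393–395.

[4] J. Borwein, A. J. Guirao, P. Hájek and J. Vanderwerff, *Uniformly convex functions on Banach spaces,* Proc. Amer. Math. Soc. 137 (2009), 1081–1091.

[5] J. M. Borwein and J. D. Vanderwerff, *Convex functions: constructions, characterizations and counterexamples,* Cambridge University Press, Cambridge, 2010.

[6] A. Brøndsted and R. T. Rockafellar, *On the subdifferentiability of convex functions,* Proc. Amer. Math. Soc. 16 (1965), 605–611.

[7] A. Brunel and L. Sucheston, *On J-convexity and some ergodic super-properties of Banach spaces,* Trans. Amer. Math. Soc. 204 (1975), 79–90.

[8] R. Deville, G. Godefroy and V. Zizler, *Smoothness and renormings in Banach spaces,* Longman, Harlow, 1993.

[9] R. Deville and E. Matheron, *Pyramidal vectors and smooth functions on Banach spaces,* Proc. Amer. Math. Soc. 128 (2000), 3601–3608.

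[10] G. Grelier and M. Raja, *On uniformly convex functions,* J. Math. Anal. Appl. 505 (2022), 125442.

[11] R. C. James, *Super-reflexive Banach spaces,* Canad. J. Math. 24 (1972), 896–904.

[12] G. Lancien and M. Raja, *Nonlinear aspects of super weakly compact sets,* Ann. Inst. Fourier 72 (2022), 1305–1328; numbering as in arXiv:2003.01030.

[13] M. Raja, *Finitely dentable functions, operators and sets,* J. Convex Anal. 15 (2008), 219–233.

[14] N. Shioji, *On uniformly convex functions and uniformly smooth functions,* RIMS Kôkyûroku 861 (1994), 1–20.

[15] C. Zălinescu, *On uniformly convex functions,* J. Math. Anal. Appl. 95 (1983), 344–374.

[16] C. Zălinescu, *Convex analysis in general vector spaces,* World Scientific, River Edge, 2002.
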